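# ON THE KLEE–SAINT RAYMOND CHARACTERIZATION AT A FIXED TOLERANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what the $\varepsilon$-minimizers of the linear perturbations of a function reveal about its convexity when only one value of $\varepsilon$ is available. For a weakly lower semicontinuous epi-pointed function with finite conjugate, these sets are all acyclic if and only if the convexity inequality holds with error $\varepsilon\min\{t,1-t\}$. For a function with finite conjugate whose domain is not contained in a line, and for $\varepsilon>0$, they are all closed and convex if and only if the function is convex and lower semicontinuous. The latter statement is false on the real line.

**Key words.** convexity, approximate minimizers, epi-pointed functions, acyclic sets, star-shaped sets

**AMS subject classifications.** 26B25, 52A30, 52A41, 49J52

## 1. Introduction

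Consider the nonconvex function $f(x)=\frac12x^2+2\cos x$. For every $\alpha\in\mathbb R$, the critical points of $f(x)-\alpha x$ lie in $[\alpha-2,\alpha+2]$, and on this interval the function exceeds its minimum by at most $6$. So the $6$-minimizers of every linear perturbation of $f$ form an interval. Exact minimizers cannot behave in this way, as the following result of Correa, Hantoute, and Pérez-Aros shows.

**Theorem 1** (see [4, Theorem 8 and Corollary 11]). *Let $f$ be a weakly lower semicontinuous (lsc) epi-pointed function on a locally convex space. If $\operatorname{argmin}\{f-x^*\}$ is convex for each $x^*$ in a convex dense subset of $\operatorname{dom}f^*$, then $\sigma_{\operatorname{dom}f^*}\Box f=f^{**}$. In particular, $f$ is convex if $f^*$ is finite everywhere.*

This extends a theorem of Saint Raymond [14], which is a functional form of Klee's theorem on weakly closed Chebyshev sets [8]. In normed spaces, [4, Corollary 14] trades epi-pointedness for the convexity of $\varepsilon\text{-}\operatorname{argmin}\{f-x^*\}$ for all small $\varepsilon$. We ask what survives when $\varepsilon$ is fixed and cannot be sent to zero.

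The answer has two parts. First, let $f$ be weakly lsc and epi-pointed, with $f^*$ finite. We show in Corollary 11 that the sets $\varepsilon\text{-}\operatorname{argmin}\{f-x^*\}$ are acyclic for a convex dense set of $x^*$ if and only if

$$f((1-t)x+tw)\le(1-t)f(x)+tf(w)+\varepsilon\min\{t,1-t\}\qquad\forall x,w,\ \forall t\in(0,1).\tag{1}$$

These sets, and all higher sublevel sets, are then star-shaped. In Banach spaces, (1) also says that every stationary point of every linear perturbation is an $\varepsilon$-minimizer. The characterization follows from Theorem 8, which extends Theorem 1 to every $\varepsilon\ge0$ and gives the sharp bound $\sigma_{\operatorname{dom}f^*}\Box f\le f^{**}+\frac n{n+1}\varepsilon$ in dimension $n$. Theorem 13 is a version without epi-pointedness, for normed spaces and functions continuous on their domain.

Second, the opening example has no analogue in higher dimensions. Suppose that $f^*$ is finite and $\operatorname{dom}f$ is not contained in a line. If, for one $\varepsilon>0$, the sets $\varepsilon\text{-}\operatorname{argmin}\{f-x^*\}$ are closed and convex for a strongly dense set of $x^*$, then $f$ is convex (Corollary 16). Here $f$ is not assumed to be weakly lsc or epi-pointed, and the dense set need not be convex. Theorem 15 gives a quantitative form whose constants depend neither on $\varepsilon$ nor on the dimension.

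The related criteria that we know use either the lowest level of each perturbation or all of its levels. Ricceri's minimax theorem [12] and Vlasov's results on acyclic sets of nearest points [17] are of the first kind. Crouzeix's criterion by quasiconvex perturbations, sharpened by Khanh and Lassonde [7], is of the second. The idea that acyclic sections force convexity goes back to Aumann [1], whose theorem was extended to locally convex spaces by Montejano and Shchepin [10]. Kosiński [9] obtained star-shapedness from acyclic sections through a fixed point. We use only one section of the epigraph for each slope.

The regularizations $\sigma_C\Box f$ in our proofs come from [4], and the fixed point tool is that of Eilenberg and Montgomery [6]. The main new step is to collapse the set of $\varepsilon$-minimizers to a prescribed point whenever that point lies strictly below level $\varepsilon$.

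## 2. Notation and preliminary results

Let $X$ and $Y$ be real locally convex spaces in separated duality. Unless otherwise stated, $X$ carries the weak topology and $Y$ the Mackey topology. Throughout, $f:X\to\mathbb R\cup\{+\infty\}$ is proper. We write $f^*$, $f^{**}$, and $\bar f$ for its conjugate, biconjugate, and weakly lsc hull. The function $f$ is *epi-pointed* if $f^*$ is finite and Mackey-continuous at some point.

The indicator and support functions of a set $A$ are $I_A$ and $\sigma_A$, and

$$(\sigma_A\Box f)(z):=\inf_{u\in X}\{f(u)+\sigma_A(z-u)\}\qquad(A\subseteq Y).$$

A *polytope* is the convex hull of a nonempty finite set, and $\mathcal P(D)$ is the family of polytopes contained in $D$. For $x^*\in\operatorname{dom}f^*$ we put

$$\varphi(x,x^*):=f(x)+f^*(x^*)-\langle x^*,x\rangle\ge0,$$

$$S_\varepsilon(x^*):=\{x:\varphi(x,x^*)\le\varepsilon\}=\varepsilon\text{-}\operatorname{argmin}\{f-x^*\},\qquad S^<_\varepsilon(x^*):=\{x:\varphi(x,x^*)<\varepsilon\}.$$

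A space is *acyclic* if it is nonempty, compact, and Hausdorff, and its reduced rational Čech cohomology vanishes. This includes all compact contractible subsets of $X$. A nonempty space is *homotopically trivial* if every continuous map into it from a sphere of any finite dimension $k\ge0$ is null-homotopic.

If $X$ is a Banach space and $f$ is norm-lsc, the Clarke–Rockafellar subdifferential $\partial^\uparrow f(x)$ at $x\in\operatorname{dom}f$ consists of the $x^*\in X^*$ such that, for all $v\in X$,

$$\langle x^*,v\rangle\le\sup_{\rho>0}\ \limsup_{\substack{\|x'-x\|\to0,\ f(x')\to f(x)\\ t\downarrow0}}\ \inf_{\|v'-v\|\le\rho}\frac{f(x'+tv')-f(x')}t .$$

In that case we call $x$ a *stationary point* of $f-x^*$.

**Definition 2.** *Given $\varepsilon\ge0$, a function is $\varepsilon$-tent-convex if it satisfies* (1).

Since $x$ and $w$ can be exchanged, it is equivalent to require (1) with $\varepsilon t$ in place of $\varepsilon\min\{t,1-t\}$. Related inequalities with other error terms are studied, for instance, in [11].

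We shall need four known facts.

**Lemma 3.**

(a) *If $f$ is weakly lsc and epi-pointed, then $f-x^*$ has weakly compact sublevel sets for every $x^*\in\operatorname{int}(\operatorname{dom}f^*)$.*

(b) *The restriction of $f^*$ to any polytope in $\operatorname{dom}f^*$ is continuous.*

(c) *If $\operatorname{dom}f^*=Y$, then $f^*$ is continuous for the strong topology $\beta(Y,X)$. It is also Mackey-continuous if $f$ is epi-pointed.*

(d) *Let $X$ be a Banach space, $f$ norm-lsc, $a\in\operatorname{dom}f$, $b\ne a$, and $r\le f(b)$ a real number. Then there are $c\in[a,b)$, points $u_k\to c$ in norm, and $u_k^*\in\partial^\uparrow f(u_k)$ such that*

$$\liminf_k\langle u_k^*,c-u_k\rangle\ge0,\qquad\liminf_k\langle u_k^*,b-a\rangle\ge r-f(a).$$

Assertion (a) follows from Moreau's theorem [4, Lemma 3(f)] and the inequality $f\ge f^{**}$. Assertion (b) is [13, Theorem 10.2]. For (c), recall that a finite convex function that is bounded above near one point is continuous, and that $\{x^*:f^*(\pm x^*)\le f^*(0)+1\}$ is a barrel, hence a strong neighborhood of $0$. Assertion (d) is Zagrodny's mean value theorem [18], in the form given in [2].

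When $\operatorname{dom}f^*=Y$, *density in $Y$ refers to the Mackey topology if $f$ is epi-pointed, and to the strong topology otherwise.* In both cases $f^*$ is continuous for the topology in use. Strong density always suffices. For $X$ normed and $Y=X^*$, it is norm density.

Part (a) of the next lemma is contained in the proof of [4, Theorem 8]. We include the short argument.

**Lemma 4.** *For each $C\in\mathcal P(\operatorname{dom}f^*)$, the function $\sigma_C\Box f$ is finite and weakly continuous. Moreover, the following hold.*

(a) *If $f$ is weakly lsc and epi-pointed, and $D$ is a convex dense subset of $\operatorname{int}(\operatorname{dom}f^*)$, then $\sup_{C\in\mathcal P(D)}\sigma_C\Box f=\sigma_{\operatorname{dom}f^*}\Box f$.*

(b) *If $\operatorname{dom}f^*=Y$ and $D$ is convex and dense in $Y$, then $\sup_{C\in\mathcal P(D)}\sigma_C\Box f=\bar f$.*

*Proof.* For $x^*\in C$ and $x\in\operatorname{dom}f$, the function $\sigma_C\Box f$ lies between $x^*-f^*(x^*)$ and $f(x)+\sigma_C(\cdot-x)$. It is therefore finite, and it is $1$-Lipschitz for the weakly continuous seminorm $\max_{x^*\in C}|\langle x^*,\cdot\rangle|$. The inequalities "$\le$" in (a) and (b) are now clear.

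(a) Let $r>\sup_C(\sigma_C\Box f)(z)$ be real. The sets

$$\{u:f(u)+\sigma_C(z-u)\le r\},\qquad C\in\mathcal P(D),$$

are nonempty, and they are compact by Lemma 3(a). They have the finite intersection property because $D$ is convex. A common point $u$ satisfies $f(u)+\sigma_D(z-u)\le r$, and $\sigma_D=\sigma_{\operatorname{dom}f^*}$ by density.

(b) Let $r<\bar f(z)$ be real. Choose $e_1^*,\dots,e_m^*\in Y$ such that $f(u)>r$ whenever $\max_i|\langle e_i^*,z-u\rangle|<1$. Since $f\ge-f^*(0)$, for large $R$ the points $x_j^*$ of the form $\pm Re_i^*$ satisfy

$$f(u)+\max_j\langle x_j^*,z-u\rangle\ge r\qquad\forall u\in X.$$

Put $\beta:=-f^*(0)-1$. The set $V:=\{v^*:\langle v^*,z\rangle-f^*(v^*)>\beta\}$ is open and contains $0$. Also, $f(u)+\langle v^*,z-u\rangle>\beta$ for all $v^*\in V$ and $u\in X$. Given $\theta\in(0,1)$, pick a point of $D$ in each set $(1-\theta)x_j^*+\theta V$, and let $C$ be the convex hull of these points. Then $(\sigma_C\Box f)(z)\ge(1-\theta)r+\theta\beta$. Let $\theta\downarrow0$ and then $r\uparrow\bar f(z)$. ∎

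Our topological tools are the Eilenberg–Montgomery coincidence theorem [6] and a special case of Uspenskij's selection theorem [16]. We recall the proof of the first, since our compact sets need not be metrizable.

**Proposition 5.** *Let $C$ be a polytope.*

(a) *Let $\Gamma$ be compact and Hausdorff, and let $p,q:\Gamma\to C$ be continuous. If the fiber of $p$ over each point of $C$ is acyclic, then $p(\gamma)=q(\gamma)$ for some $\gamma\in\Gamma$.*

(b) (see [16]) *Let $T$ assign to each point of $C$ a homotopically trivial subset of a topological space $Z$. If $\{c\in C:K\subseteq T(c)\}$ is open in $C$ for every compact $K\subseteq Z$, then $T$ has a continuous selection.*

*Proof of* (a). Identify $C$ with a Euclidean ball of dimension $m$. The case $m=0$ is trivial, so let $m\ge1$ and let $\Sigma$ be the boundary sphere. If $p$ and $q$ never agree, the ray from $q(\gamma)$ through $p(\gamma)$ defines a continuous map $\Gamma\to\Sigma$ equal to $p$ on $\Gamma_0:=p^{-1}(\Sigma)$. Hence $p^*:\tilde H^{m-1}(\Sigma)\to\tilde H^{m-1}(\Gamma_0)$ factors through $\tilde H^{m-1}(\Gamma)$. By the Vietoris–Begle theorem [15, Theorem 6.9.15], $p^*$ is an isomorphism and $\tilde H^{m-1}(\Gamma)=0$. This contradicts $\tilde H^{m-1}(\Sigma)\neq0$. ∎

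## 3. The characterization of tent-convexity

We first express (1) in terms of stationary points. The argument adapts the use of mean value theorems in subdifferential criteria for convexity [2], [5].

**Proposition 6.** *Let $X$ be a Banach space, $f$ norm-lsc, and $\varepsilon\ge0$. Then $f$ is $\varepsilon$-tent-convex if and only if*

$$\langle x^*,w-x\rangle\le f(w)-f(x)+\varepsilon\qquad\forall x,w\in\operatorname{dom}f,\ \forall x^*\in\partial^\uparrow f(x).\tag{2}$$

*Proof.* Assume (1). In the definition of $\partial^\uparrow f(x)$, take $v=w-x$ and $v'=w-x'$. The difference quotient is at most $f(w)-f(x')+\varepsilon$, which gives (2).

Conversely, assume (2). Fix distinct $x,w\in\operatorname{dom}f$ and $t\in(0,1)$, and put

$$M:=f(w)+\varepsilon,\qquad x_s:=x+s(w-x),\qquad\rho(s):=\frac{f(x_s)-M}{1-s}.$$

The required inequality $f(x_t)\le(1-t)f(x)+tM$ is equivalent to $\rho(t)\le\rho(0)$. Suppose it fails. Then the lsc function $\rho$ attains its minimum $\mu$ over $[0,t]$ at some $s_0<t$, and there is a real $r$ with $M+\mu(1-t)<r\le f(x_t)$.

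Apply Lemma 3(d) with $a=x_{s_0}$ and $b=x_t$, and write $c=x_s$. Since $f(a)=M+\mu(1-s_0)$,

$$\liminf_k\langle u_k^*,w-x\rangle\ge\frac{r-f(a)}{t-s_0}>-\mu .$$

As $w-u_k=(c-u_k)+(1-s)(w-x)$ and $\rho(s)\ge\mu$, we get

$$\liminf_k\langle u_k^*,w-u_k\rangle>-\mu(1-s)\ge M-f(c).$$

But (2) gives $\langle u_k^*,w-u_k\rangle\le M-f(u_k)$, contradicting the lower semicontinuity of $f$ at $c$. ∎

The next proposition turns a family of approximate minimizers into an inequality for $\sigma_C\Box f$.

**Proposition 7.** *Let $C\in\mathcal P(\operatorname{dom}f^*)$ and $\varepsilon\ge0$. Let $\Gamma\subseteq C\times X$ be compact, and suppose that each section $\{u:(x^*,u)\in\Gamma\}$, $x^*\in C$, is an acyclic subset of $S_\varepsilon(x^*)$. Then*

$$\sigma_C\Box f\le f^{**}+\varepsilon.\tag{3}$$

*Suppose also that, for some $x\in\operatorname{dom}f$ and $\eta\ge0$,*

$$\varphi(u,x^*)\le\varphi(x,x^*)+\eta\qquad\forall(x^*,u)\in\Gamma.\tag{4}$$

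*Then, for all $w\in X$ and $t\in(0,1)$,*

$$(\sigma_C\Box f)((1-t)x+tw)\le(1-t)f(x)+t(f^{**}(w)+\varepsilon)+\eta.\tag{5}$$

*Proof.* Fix an inner product $(\cdot\,|\,\cdot)$ on $E:=\operatorname{span}C$, and let $P:E\to C$ be the metric projection. Let $j:X\to E$ be the weakly continuous linear map defined by $(j(v)\,|\,e^*)=\langle e^*,v\rangle$ for $e^*\in E$. Given $z\in X$, apply Proposition 5(a) to

$$p(x^*,u):=x^*,\qquad q(x^*,u):=P(x^*+j(z-u)).$$

We obtain $(x^*,u)\in\Gamma$ such that $\langle e^*-x^*,z-u\rangle\le0$ for all $e^*\in C$. This means that $\sigma_C(z-u)=\langle x^*,z-u\rangle$. With $\ell:=\langle x^*,\cdot\rangle-f^*(x^*)$, it follows that

$$(\sigma_C\Box f)(z)\le f(u)+\langle x^*,z-u\rangle=\ell(z)+\varphi(u,x^*).\tag{6}$$

Since $\ell\le f^{**}$, this proves (3).

Now let $z=(1-t)x+tw$. Since $\ell$ is affine,

$$\ell(z)\le(1-t)\big(f(x)-\varphi(x,x^*)\big)+tf^{**}(w).$$

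A convex combination of (4) and the bound $\varphi(u,x^*)\le\varepsilon$ gives

$$\varphi(u,x^*)\le(1-t)\big(\varphi(x,x^*)+\eta\big)+t\varepsilon .$$

Substituting both estimates in (6) yields (5). ∎

We come to the extension of Theorem 1.

**Theorem 8.** *Let $f$ be weakly lsc and epi-pointed, and let $\varepsilon\ge0$. Suppose that $S_\varepsilon(x^*)$ is acyclic for every $x^*$ in a convex dense subset $D$ of $\operatorname{int}(\operatorname{dom}f^*)$. Then $F:=\sigma_{\operatorname{dom}f^*}\Box f$ satisfies*

$$F((1-t)x+tw)\le(1-t)F(x)+t(f^{**}(w)+\varepsilon)\qquad\forall x,w\in X,\ \forall t\in(0,1).\tag{7}$$

*Moreover, $F$ is $\varepsilon$-tent-convex and $f^{**}\le F\le f^{**}+\varepsilon$. If $\dim X=n<\infty$, then*

$$F\le f^{**}+\frac n{n+1}\,\varepsilon.\tag{8}$$

*Proof.* Fix $x\in\operatorname{dom}f$ and $C\in\mathcal P(D)$, and define

$$\Gamma:=\big\{(x^*,u)\in C\times X:\ \varphi(u,x^*)\le\varepsilon,\ \text{and either }u=x\text{ or }\varphi(x,x^*)\ge\varepsilon\big\}.$$

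The section of $\Gamma$ over $x^*$ is $\{x\}$ if $\varphi(x,x^*)<\varepsilon$, and $S_\varepsilon(x^*)$ otherwise. In both cases it is acyclic, and (4) holds with $\eta=0$.

We check that $\Gamma$ is compact. Since $C$ is finite-dimensional, the pairing is jointly continuous on $C\times X$. By Lemma 3(b), $\varphi$ is lsc on $X\times C$ and $\varphi(x,\cdot)$ is continuous on $C$. So $\Gamma$ is closed. If $(x^*,u)\in\Gamma$, then

$$f(u)-\langle x^*,u\rangle\le\varepsilon-\min_Cf^*,$$

and the same inequality holds with $x^*$ replaced by some vertex of $C$. By Lemma 3(a), $u$ lies in a fixed finite union of compact sets. Hence $\Gamma$ is compact.

Proposition 7 now applies. Taking the supremum over $C$ and using Lemma 4(a), we obtain $F\le f^{**}+\varepsilon$ and

$$F((1-t)x+tw)\le(1-t)f(x)+t(f^{**}(w)+\varepsilon).\tag{9}$$

Write $\sigma:=\sigma_{\operatorname{dom}f^*}$. By sublinearity, $F(a+b)\le F(a)+\sigma(b)$ for all $a,b\in X$. So, for arbitrary $x\in X$ and $x'\in\operatorname{dom}f$, inequality (9) at $x'$ gives

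$$F((1-t)x+tw)\le(1-t)\big(f(x')+\sigma(x-x')\big)+t(f^{**}(w)+\varepsilon).$$

The infimum over $x'$ is (7).

For $x^*\in\operatorname{dom}f^*$ we have $f(u)+\sigma(z-u)\ge\langle x^*,z\rangle-f^*(x^*)$, so $F\ge f^{**}$. Together with (7), this shows that $F$ is $\varepsilon$-tent-convex.

Finally, let $\dim X=n$. Consider a convex combination $z=\sum_{i=0}^n\lambda_ix_i$ of points of $\operatorname{dom}f$, numbered so that $\lambda_0\ge1/(n+1)$. We claim that

$$F(z)\le\sum_{i=0}^n\lambda_if(x_i)+(1-\lambda_0)\varepsilon .$$

If $\lambda_0=1$, this is $F\le f$. Otherwise, apply (9) with $x=x_0$, $t=1-\lambda_0$, and $w=t^{-1}\sum_{i\ge1}\lambda_ix_i$, and use that $f^{**}$ is a convex minorant of $f$. By Carathéodory's theorem [13, Corollary 17.1.5], $F-\frac n{n+1}\varepsilon$ therefore minorizes the convex hull of $f$. Since $F$ is lsc by Lemma 4, it minorizes the closure $f^{**}$ of that hull as well. ∎

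For $\varepsilon=0$ we recover Theorem 1, after intersecting its dense set with $\operatorname{int}(\operatorname{dom}f^*)$. For $\varepsilon>0$, none of the constants can be improved.

*Example* 9. Let $\Delta\subset\mathbb R^n$ be an $n$-simplex with barycentric coordinates $\lambda_0,\dots,\lambda_n$, and let

$$f:=\varepsilon\big(1-\max_i\lambda_i\big)+I_\Delta .$$

This function is lsc and $f^*$ is finite. For $x,w\in\Delta$ we have $\max_i\lambda_i((1-t)x+tw)\ge(1-t)\max_i\lambda_i(x)$, so

$$f((1-t)x+tw)\le(1-t)f(x)+t\varepsilon\le(1-t)f(x)+t(f(w)+\varepsilon).$$

Taking for $w$ a minimizer of $f-x^*$, we see that each $S_\varepsilon(x^*)$ is star-shaped. Thus Theorem 8 applies, with $F=f$ and $f^{**}=I_\Delta$.

Equality holds in (8) at the barycenter. It holds in (1) for every $t$ when $x$ and $w$ are distinct vertices. Simplices of arbitrarily large dimension show that the bound $F\le f^{**}+\varepsilon$ is optimal in every infinite-dimensional space.

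*Remark* 10. Inequality (7) says that $\operatorname{epi}F$ is star-shaped with respect to every point of the convex set $\operatorname{epi}(f^{**}+\varepsilon)$. The sets $S_\varepsilon(x^*)$, $x^*\in D$, are the projections of the sections of $\operatorname{epi}f$ by hyperplanes supporting that same convex set.

When the conjugate is finite, Theorem 8 has a converse.

**Corollary 11.** *Let $f$ be weakly lsc and epi-pointed, with $\operatorname{dom}f^*=Y$, and let $\varepsilon\ge0$. The following are equivalent.*

(a) *$S_\varepsilon(x^*)$ is acyclic for every $x^*$ in some convex dense subset of $Y$.*

(b) *$f$ is $\varepsilon$-tent-convex.*

(c) *For all $x^*\in Y$ and $\delta\ge\varepsilon$, the set $S_\delta(x^*)$ is star-shaped with respect to every point of $S_{\delta-\varepsilon}(x^*)$.*

*If $X$ is a Banach space and $Y=X^*$, they are also equivalent to the following.*

(d) *For all $x^*\in X^*$, every stationary point of $f-x^*$ belongs to $S_\varepsilon(x^*)$.*

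*Proof.* Since $\sigma_Y=I_{\{0\}}$, we have $F=f$ in Theorem 8. So (a) implies (b). If (b) holds, $x\in S_\delta(x^*)$, and $w\in S_{\delta-\varepsilon}(x^*)$, then

$$\varphi((1-t)x+tw,x^*)\le(1-t)\delta+t(\delta-\varepsilon)+t\varepsilon=\delta,$$

which is (c). By Lemma 3(a), $S_0(x^*)$ is nonempty and $S_\varepsilon(x^*)$ is compact. So (c) makes $S_\varepsilon(x^*)$ compact and contractible, which gives (a). The equivalence of (b) and (d) is Proposition 6. ∎

*Remark* 12. For the functions in Corollary 11 there is a threshold $e(f)\in[0,+\infty]$, namely the infimum of the $\varepsilon\ge0$ for which (1) holds. For $\varepsilon\ge e(f)$, every $S_\varepsilon(x^*)$ is star-shaped. For $0\le\varepsilon<e(f)$, every convex dense set contains an $x^*$ for which $S_\varepsilon(x^*)$ is not acyclic.

Since (1) forces $\operatorname{dom}f$ to be convex, we also obtain Klee's theorem at a fixed tolerance. Let $A$ be a nonempty weakly closed subset of a Hilbert space, with distance function $d_A$. Suppose that, for one $\varepsilon\ge0$, the sets

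$$\{a\in A:\|y-a\|^2\le d_A(y)^2+2\varepsilon\}$$

are acyclic in the weak topology for a convex dense set of points $y$. Then $A$ is convex, as one sees by taking $f=\frac12\|\cdot\|^2+I_A$.

Epi-pointedness excludes even the function $\|\cdot\|^2$ on a nonreflexive Banach space. For functions continuous on their domain, we can dispense with it by using strict sublevel sets.

**Theorem 13.** *Let $X$ be a normed space, $Y=X^*$, and $\varepsilon>0$. Let $f$ be weakly lsc, with $\operatorname{dom}f^*=X^*$, and suppose that its restriction to $\operatorname{dom}f$ is norm-continuous. The following are equivalent.*

(a) *$S^<_\varepsilon(x^*)$ is homotopically trivial in the norm topology for every $x^*$ in some convex norm-dense set $D\subseteq X^*$.*

(b) *$f$ is $\varepsilon$-tent-convex.*

*In this case* (a) *holds with $D=X^*$.*

*Proof.* Assume (a). Fix $x\in\operatorname{dom}f$, $C\in\mathcal P(D)$, and $\eta>0$. The set $O:=\{x^*\in C:\varphi(x,x^*)\le\varepsilon-\eta\}$ is closed. Put

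$$T(x^*):=\begin{cases}\{x\},&x^*\in O,\\ S^<_\varepsilon(x^*),&x^*\in C\setminus O.\end{cases}$$

Let $K\subseteq\operatorname{dom}f$ be nonempty and norm-compact. Since $\varphi$ is continuous on $K\times C$, the set $U:=\{x^*\in C:K\subseteq S_\varepsilon^<(x^*)\}$ is open in $C$. The set $\{x^*\in C:K\subseteq T(x^*)\}$ equals $U$ if $K=\{x\}$, and $U\setminus O$ otherwise. It is open in either case.

By Proposition 5(b), $T$ has a continuous selection. Its graph satisfies the hypotheses of Proposition 7, including (4), so (5) holds. Letting $\eta\downarrow0$, taking the supremum over $C$, and using Lemma 4(b) and $f^{**}\le f$, we obtain (b).

Assume (b). Let $x^*\in X^*$, and let $K\subseteq S_\varepsilon^<(x^*)$ be nonempty and norm-compact. Then $m:=\max_K\varphi(\cdot,x^*)<\varepsilon$, and we can choose $w$ with $m':=\varphi(w,x^*)<\varepsilon-m$. For $x\in K$,

$$\varphi((1-t)x+tw,x^*)\le(1-t)m+tm'+\varepsilon\min\{t,1-t\}.$$

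The right side is affine on $[0,\frac12]$ and on $[\frac12,1]$, and it is less than $\varepsilon$ at $t=0,\frac12,1$. So $K$ contracts to $w$ inside $S^<_\varepsilon(x^*)$, which is therefore homotopically trivial. ∎

*Remark* 14. Weak lower semicontinuity cannot be replaced by norm lower semicontinuity in Theorem 13. Indeed, for the indicator of the unit sphere of $\ell^2$, each $S_\varepsilon^<(x^*)$ is an open cap or the whole sphere, and these sets are homotopically trivial. The indicator of a circle in $\mathbb R^2$ shows that "acyclic" cannot be weakened to "connected" in Corollary 11.

## 4. The characterization of convexity

By Corollary 11, acyclicity passes from one level to all higher levels. We now show that, outside dimension one, convexity passes to the lower levels. The reason is that a perturbation which is constant on a segment can raise the whole segment, relative to the minimum, until it approaches level $\varepsilon$. We give the argument in quantitative form.

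**Theorem 15.** *Suppose that $\operatorname{dom}f^*=Y$ and that $\operatorname{dom}f$ is not contained in a line. Let $\varepsilon>0$ and $\delta\ge0$, and assume that*

$$\operatorname{co}S_\varepsilon(x^*)\subseteq S_{\varepsilon+\delta}(x^*)\tag{10}$$

*for all $x^*$ in a dense, not necessarily convex, set $D\subseteq Y$. Then $\bar f\le f^{**}+2\delta$. If the affine hull of $\operatorname{dom}f$ is infinite-dimensional, then $\bar f\le f^{**}+\delta$.*

*Proof.* Let $x^*\in Y$. Since $f^*$ is continuous, a finite subset of $S_\varepsilon^<(x^*)$ is contained in $S_\varepsilon(z^*)$ for all $z^*$ near $x^*$. Letting $z^*\to x^*$ within $D$, we deduce from (10) that

$$\operatorname{co}S_\varepsilon^<(x^*)\subseteq S_{\varepsilon+\delta}(x^*)\qquad\forall x^*\in Y.\tag{11}$$

Next, let $A$ be a nonempty finite set whose affine hull does not contain $\operatorname{dom}f$. We claim that, for every $x^*\in Y$,

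$$m:=\max_A\varphi(\cdot,x^*)<\varepsilon\quad\Longrightarrow\quad\varphi(\cdot,x^*)\le m+\delta\ \text{ on }\operatorname{co}A.\tag{12}$$

Choose $x_0\in\operatorname{dom}f\setminus\operatorname{aff}A$. There is $v^*\in Y$ taking a constant value $\alpha$ on $A$, with $\langle v^*,x_0\rangle>\alpha$. On $\operatorname{co}A$ we have

$$\varphi(\cdot,x^*+sv^*)=\varphi(\cdot,x^*)+\gamma(s),\qquad\gamma(s):=f^*(x^*+sv^*)-f^*(x^*)-s\alpha .$$

The function $\gamma$ is continuous, vanishes at $0$, and satisfies

$$\gamma(s)\ge s\big(\langle v^*,x_0\rangle-\alpha\big)-\varphi(x_0,x^*).$$

Hence every $c\in[0,\varepsilon-m)$ equals $\gamma(s)$ for some $s\ge0$. For this $s$ we have $A\subseteq S_\varepsilon^<(x^*+sv^*)$, so (11) gives $\varphi(\cdot,x^*)+c\le\varepsilon+\delta$ on $\operatorname{co}A$. Letting $c\uparrow\varepsilon-m$ proves (12).

Let $n\in\{2,3,\dots,\infty\}$ be the dimension of $\operatorname{aff}(\operatorname{dom}f)$. Put $\kappa:=\delta$ if $n=\infty$, and $\kappa:=2\delta$ otherwise. We show that, for all sufficiently small $\eta>0$,

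$$\operatorname{co}S_\eta^<(x^*)\subseteq S_{\eta+\kappa}(x^*)\qquad\forall x^*\in Y.\tag{13}$$

If $n=\infty$, this follows from (12) for $\eta\le\varepsilon$. If $n<\infty$ and $\delta\ge\varepsilon$, it follows from (11) for $\eta\le\varepsilon$.

In the remaining case, take $\eta<\varepsilon-\delta$ and $z\in\operatorname{co}S^<_\eta(x^*)$. By Carathéodory's theorem, $z\in[a,b]$, where $a\in S_\eta^<(x^*)$ and $b$ is a convex combination of at most $n$ points of $S_\eta^<(x^*)$. Applying (12) to these points gives $\varphi(b,x^*)\le\eta+\delta<\varepsilon$. Since $n\ge2$, we may apply (12) again to $\{a,b\}$, obtaining $\varphi(z,x^*)\le\eta+2\delta$. This proves (13).

We finish with Browder's selection argument [3]. Fix such an $\eta$ and a polytope $C\subset Y$. The relatively open sets $\{x^*\in C:\varphi(u,x^*)<\eta\}$, $u\in\operatorname{dom}f$, cover $C$. Take a finite subcover, given by $u_1,\dots,u_k$, and a subordinate partition of unity $\psi_1,\dots,\psi_k$. By (13), the continuous map $x^*\mapsto\sum_i\psi_i(x^*)u_i$ is a selection of $S_{\eta+\kappa}$ on $C$. Applying (3) to its graph, with $\eta+\kappa$ in place of $\varepsilon$, we get

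$$\sigma_C\Box f\le f^{**}+\eta+\kappa .$$

Let $\eta\downarrow0$ and apply Lemma 4(b) with the convex dense set $Y$. ∎

The characterization of convexity by a single tolerance now follows.

**Corollary 16.** *Suppose that $\operatorname{dom}f^*=Y$ and that $\operatorname{dom}f$ is not contained in a line. Fix $\varepsilon>0$ and a dense set $D\subseteq Y$. Then $f$ is convex and lsc if and only if $S_\varepsilon(x^*)$ is closed and convex for every $x^*\in D$.*

*Proof.* Necessity is clear. For sufficiency, Theorem 15 with $\delta=0$ gives $\bar f=f^{**}$. It remains to prove that $f(x)\le f^{**}(x)$ for $x\in\operatorname{dom}f^{**}$.

The function

$$\psi(x^*):=f^{**}(x)+f^*(x^*)-\langle x^*,x\rangle$$

is continuous on $Y$ and has infimum $0$. It is unbounded above, because for $x_0\in\operatorname{dom}f\setminus\{x\}$ we have $\psi(x^*)\ge f^{**}(x)-f(x_0)+\langle x^*,x_0-x\rangle$. So, for $0<\eta<\varepsilon$, the open set $\{\varepsilon-\eta<\psi<\varepsilon\}$ is nonempty and contains some $x^*\in D$.

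Since $\bar f(x)=f^{**}(x)$ and $\psi(x^*)<\varepsilon$, the point $x$ lies in the weak closure of $S_\varepsilon(x^*)$, hence in $S_\varepsilon(x^*)$. Therefore

$$f(x)-f^{**}(x)=\varphi(x,x^*)-\psi(x^*)<\eta .$$

Letting $\eta\downarrow0$ gives $f=f^{**}$. ∎

Neither assumption on $f$ can be omitted.

*Example* 17. For any $\varepsilon>0$, the function $\frac\varepsilon6(\frac12x^2+2\cos x)$ shows that Corollary 16 fails on the real line.

To see that it fails without the finiteness of $f^*$, let $f(x)=\big|\|x\|-1\big|$ on Euclidean $\mathbb R^n$, with closed unit ball $B$. Then

$$f^*=\|\cdot\|+I_B,\qquad f^{**}=\max\{\|\cdot\|-1,0\}.$$

For $x,x^*\in B$ we have $\varphi(x,x^*)=1-\|x\|+\|x^*\|-\langle x^*,x\rangle\le2$, and $f=f^{**}$ outside $B$. Hence $S_2(x^*)=2\text{-}\operatorname{argmin}\{f^{**}-x^*\}$ is closed and convex for every $x^*\in\operatorname{dom}f^*$. Since $f$ is $1$-Lipschitz, $\sigma_{\operatorname{dom}f^*}\Box f=f$, and this function is not convex. So, in the generality of Theorem 8, even convexity of the sets $S_\varepsilon(x^*)$ does not give $F=f^{**}$.

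*Remark* 18. Let $f$ be weakly lsc, with $f^*$ finite and $\operatorname{dom}f$ not contained in a line. Let $\rho\in[0,+\infty]$ be the least constant such that $f\le f^{**}+\rho$. Let $\delta_\varepsilon\in[0,+\infty]$ be the infimum of the $\delta\ge0$ for which (10) holds on all of $Y$. The convexity of $f^{**}$ gives $\delta_\varepsilon\le\rho$, so Theorem 15 yields

$$\delta_\varepsilon\le\rho\le2\delta_\varepsilon\qquad\forall\varepsilon>0 .$$

We do not claim that the factor $2$ is optimal. When $\operatorname{dom}f$ is infinite-dimensional, $\rho=\delta_\varepsilon$ for every $\varepsilon>0$. In that case any single tolerance determines the uniform distance from $f$ to its closed convex hull.
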